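\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NN}{\mathrm{NN}}
\newcommand{\MP}{\mathrm{mpPTF}}
\newcommand{\LDL}{\mathrm{LDL}}
\newcommand{\LDT}{\mathrm{LDT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert_2}

\title{Minimizing Nearest-Neighbor and Min-Plus Representations\\
from Truth Tables Is NP-Hard}
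\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how hard it is to determine the size of a smallest exact
representation of a function $f:\cube\to\{0,1\}$ when all $2^n$ values
of $f$ are given. We prove three results.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=4pt,topsep=4pt]
\item The minimum number of real anchors in a nearest-neighbor (NN)
representation is NP-hard to approximate within a factor $n^{1/41}$,
under deterministic polynomial-time reductions. So are the minimum
number of forms in a min-plus representation, of rules in a linear
decision list, and of leaves in a linear decision tree.

\item Let $p$ be a function on an arbitrary nonempty subset of
$\{0,1\}^q$, with any number of labels. In time $2^{O(q)}$ we construct
an integer $H$ and a total Boolean function of $O(q)$ variables whose
NN and min-plus complexities equal $H$ times the min-plus complexity
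of $p$, up to absolute constant factors.

\item Changing one value of $f$ is known to change its NN complexity
by at most two. Unless $\mathrm P=\mathrm{NP}$, this change cannot be
computed in time polynomial in the length of the truth table.
\end{enumerate}
The hardness of NN minimization persists when the small representation
is promised to use $O(\log n)$ bits per coordinate.
\end{abstract}

\noindent\textbf{Keywords:} Boolean functions, nearest-neighbor
complexity, min-plus threshold functions, truth-table minimization,
hardness of approximation.

\section{Introduction}\label{sec:intro}

A nearest-neighbor (NN) representation describes a Boolean function by
labeled points of $\R^n$, called anchors. A min-plus representation
uses labeled affine forms instead, and the smallest form decides the
value. Redina~\cite{Redina} showed that both models are stable on the
Boolean cube: correcting one value costs at most two anchors, or one
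form. Her constructions bound the cost of a correction from above.
Can the true cost be computed? Since any function is reached from a
constant by a sequence of corrections, this amounts to computing the
size of a smallest representation from a truth table.

We show that this is NP-hard, even approximately. There are two
obstacles. A polynomial-time reduction can afford only logarithmically
many variables, and it has to specify the function at every input.
In addition, a single form with real coefficients can serve many
unrelated parts of the cube, so the costs of separate gadgets need not
add up. Our main tool removes both the need to specify every value and
this sharing, at the loss of a constant factor.

\paragraph{Related work.}
Hajnal, Liu, and Tur\'an~\cite{HLT} initiated the systematic study of
NN complexity on the cube. Kilic, Sima, and Bruck~\cite{KSB} considered
the precision of the anchors, and Anthony~\cite{Anthony} improved the
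lower bound for almost all functions. Min-plus representations
come from Hansen and Podolskii~\cite{HP}; their relation to NN
representations was developed by DiCicco, Podolskii, and
Reichman~\cite{DPR}.

The earlier hardness results for nearest neighbors that we know take a
sample as input. Wilfong~\cite{Wilfong} and Gottlieb, Kontorovich, and
Nisnevitch~\cite{GKN} proved hardness of selecting few anchors from the
sample itself. It is noted in~\cite{DPR} that the ideas of Blum and
Rivest~\cite{BR} make proper learning with three real anchors NP-hard.
Reductions of that kind use polynomially many variables and a partial
function, so they do not apply to truth tables.

Truth-table minimization takes polynomial time for ordinary decision
trees~\cite{GLR}. For DNF it is NP-hard by a theorem of Masek
(see~\cite{AHMPS}), and Feldman~\cite{Feldman} proved NP-hardness
within a factor $n^\gamma$ for some $\gamma>0$. NP-hardness is also
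known for DNFs of parities~\cite{HOS} and, under randomized
quasi-polynomial reductions, for constant-depth formulas~\cite{Ilango}.
For general circuits, Hirahara~\cite{Hirahara} proved NP-hardness for
partial functions under randomized reductions. The proofs
in~\cite{AHMPS,HOS} first treat partial functions and then pass to
total ones, and we follow that plan. To our knowledge, no such result
was available for the four models considered here. Each of them
simulates DNF and can be exponentially smaller.

\paragraph{Our results.}
Write $\NN(f)$ for the minimum number of anchors and $\MP(f)$ for the
minimum number of forms. Theorem~\ref{thm:main} maps a 3-CNF formula
$\varphi$, in deterministic polynomial time, to an integer $s$ and the
truth table of a function $f:\cube\to\{0,1\}$ such that
\[
\begin{aligned}
\varphi\text{ satisfiable}&\quad\Longrightarrow\quad
 \MP(f)\le\NN(f)\le s,\\
\varphi\text{ unsatisfiable}&\quad\Longrightarrow\quad
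 \NN(f)\ge\MP(f)>n^{1/41}s.
\end{aligned}
\]
The same gap holds for linear decision lists and trees. We have not
optimized the exponent.

The passage to total functions is Theorem~\ref{thm:transfer}. Given a
function $p$ on $X\subseteq\{0,1\}^q$ with arbitrarily many labels, it
produces an integer $H$ and a total Boolean function $f$ of $O(q)$
variables with
\[
\MP(f)=\Theta\bigl(H\cdot\MP_X(p)\bigr).
\]
Its lower bound extracts a representation of $p$ from an $O(1/H)$
fraction of the forms of any representation of $f$. It is important
that the loss is constant. A factor of order $n$ would exceed the gap
that we have to transfer.

That gap is supplied by Theorem~\ref{thm:partial}, a reduction from
label cover. Having many labels lets us assign each form to one vertex
of the game. The largest coefficients in the differences of these
forms then give a short list of answers for that vertex.

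Section~\ref{sec:transfer} proves the transfer theorem, and
Section~\ref{sec:partial} gives the reduction from label cover.
Section~\ref{sec:main} combines them. Section~\ref{sec:consequences}
returns to local modifications and lists open questions.
Appendix~\ref{app:tests} constructs a family of sets used in
Section~\ref{sec:transfer}.

\paragraph{AI methodology.}
This manuscript, including its proofs, was produced by an AI system.
The proofs have not been formally verified. Ideas taken from earlier
work are credited where they are used.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$ and use $d_H$ for Hamming distance.
For fixed $x'$, the function $d_H(x,x')$ is affine in the Boolean
vector $x$. So is the number of literals of a fixed conjunction that
$x$ violates. The number of inputs at which $f$ and $f'$ differ is
$\dist(f,f')$. Logarithms are binary unless written $\ln$.

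\begin{definition}[Min-plus representations]
Let $X\subseteq\{0,1\}^q$ be nonempty and let $p:X\to\Lambda$.
A min-plus representation of $p$ is a nonempty finite list of real
affine forms, each labeled by an element of $\Lambda$, such that at
each $x\in X$ all forms attaining the minimum have label $p(x)$.
The least number of forms is $\MP_X(p)$. We drop the subscript when
$X$ is the whole cube. The weight of a representation with integer
coefficients is their largest absolute value, constant terms included.
\end{definition}

Correctness survives small perturbations, so the coefficients can
always be taken to be integers. For Boolean functions,
\cite{DPR,Redina} use integer forms and resolve ties in favor of the
label one. This gives the same minimum size: double all forms and
subtract one from those labeled one.

\begin{definition}[Nearest-neighbor representations]
An NN representation of $f:\cube\to\{0,1\}$ is a nonempty finite set
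of labeled anchors in $\R^n$ such that all anchors at minimum Euclidean
distance from an input $x$ have label $f(x)$. The least number of
anchors is $\NN(f)$. The resolution of a rational representation is
the largest bit length of a numerator or denominator of a coordinate.
\end{definition}

\begin{definition}[Lists and trees]
A decision list is a sequence of rules, each consisting of a test and
a label. Every input in the domain must pass some test, and receives
the label of the first one it passes. A linear test has the form
$G(x)<0$ with $G$ affine. We write $\LDL(f)$ for the least number of
rules in a list with linear tests computing $f$, and $\LDT(f)$ for the
least number of leaves in a binary decision tree with linear tests.
\end{definition}

The following comparisons are elementary. The conversion to anchors
adapts that of~\cite{DPR}, which adds a coordinate. We use an existing
coordinate and double the size.

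\begin{lemma}[Comparing the models]\label{lem:compare}
Every $f:\cube\to\{0,1\}$ satisfies $\MP(f)\le\NN(f)$ and
$\MP(f)\le\LDT(f)\le\LDL(f)$. An integer min-plus representation of $f$
with $m$ forms and weight $W$ yields an NN representation with at most
$2m$ anchors and resolution $O(\log(nW+2))$.
\end{lemma}

\begin{proof}
An anchor $a$ gives the form $\norm a^2-2\ip ax$, and a list is a
special tree. For a tree with root test $G<0$, shift $G$ slightly so
that it has no zero on the cube. Represent the two subtrees by
induction. Add a large positive multiple of $G$ to the forms of the
subtree for $G<0$, and subtract it from the other forms. The union
represents the tree.

For the last claim, put $z=2x-\mathbf1\in\{-1,1\}^n$ and write twice the
$i$th form as $\ip{a_i}{z}+b_i$, with integer coefficients. Subtracting
$\max_i b_i$ from all forms, we may assume $b_i\le0$. Then
\[
\ip{a_i}{z}+b_i=\min\{\ip{a_i+b_ie_1}{z},\ \ip{a_i-b_ie_1}{z}\}.
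\]
Give the two vectors $w=a_i\pm b_ie_1$ the label of the $i$th form.
Let $T=1+\max_w\norm w^2$ and, in the coordinates $z$, place an anchor
at each $-w/T$. We have
\[
\norm{z+w/T}^2=n+\frac2T\Bigl(\ip wz+\frac{\norm w^2}{2T}\Bigr).
\]
Every nearest anchor therefore minimizes the integer $\ip wz$ and has
the correct label. Coincident anchors are merged if their labels agree.
Otherwise they are never nearest and are discarded. Returning to the
coordinates $x$ gives the stated resolution.
\end{proof}

\section{From subsets to the whole cube}\label{sec:transfer}

\begin{theorem}[Transfer to total Boolean functions]\label{thm:transfer}
There are absolute constants $c,C>0$ with the following property.
Given a nonempty $X\subseteq\{0,1\}^q$, $q\ge1$, and $p:X\to\Lambda$,
one can compute in deterministic time $2^{O(q)}$ an integer $H$ and the
truth table of a function $f:\cube\to\{0,1\}$, with $q\le n=O(q)$,
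such that
\[
cH\cdot\MP_X(p)\le\MP(f)\le CH\cdot\MP_X(p).
\]
Moreover, the following hold.
\begin{enumerate}[(a)]
\item If $p$ has an integer representation with $m$ forms and weight
$W$, then $f$ has one with at most $CHm$ forms and weight at most
$(W+1)\poly(q)$.
\item If $p$ has a decision list with $m$ rules whose tests are
conjunctions, then $\LDL(f)\le CHm$.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:compare}, also $\NN(f)=\Theta(H\cdot\MP_X(p))$.

\subsection{Offsets and test sets}

The first lemma is a finite version of the fact that the cells of a
power diagram can be given prescribed measures~\cite{AHA}. We use it to
find monochromatic rectangles. Such rectangles also underlie the lower
bounds for linear decision lists in~\cite{CMMS}.

\begin{lemma}[Balanced offsets]\label{lem:offsets}
Let $\nu$ be the uniform measure on a finite set $V$, and let
$b_1,\ldots,b_M:V\to\R$. There are $c_1,\ldots,c_M\in\R$ such that every
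set
\[
V_i=\{v\in V: b_i(v)-c_i\le b_j(v)-c_j\text{ for all }j\}
\]
has measure at least $1/M$.
\end{lemma}

\begin{proof}
Consider the continuous function
\[
\Psi(c_1,\ldots,c_M)=\E_v\min_j\bigl(b_j(v)-c_j\bigr)+\frac1M\sum_jc_j.
\]
It is unchanged when one constant is added to all $c_j$. On the
hyperplane $\sum_jc_j=0$ it is at most $\max_{j,v}b_j(v)-\max_jc_j$.
Hence it attains a global maximum. Increasing $c_i$ by a sufficiently
small $\varepsilon>0$ changes $\Psi$ by $\varepsilon(1/M-\nu(V_i))$.
At a maximum this is not positive.
\end{proof}

We also need simple sets such that a constant number of them have a
tiny intersection, while every large subfamily covers almost
everything. Appendix~\ref{app:tests} contains the proof.

\begin{lemma}[Test sets]\label{lem:tests}
There are absolute positive integers $r$ and $K$ such that, for every
integer $\ell\ge1$, one can construct in deterministic time
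$2^{O(\ell)}$ a family of $4^\ell$ subsets $T_\kappa$ of a Boolean cube
$V$ of dimension $O(\ell)$ with the following properties. Here $\nu$ is
the uniform measure on $V$.
\begin{enumerate}[(a)]
\item Each $T_\kappa$ is a union of $r$ halfspaces $\{G<0\}$. The forms
$G$ have integer coefficients and odd values on $V$, both of magnitude
$O(\ell)$.
\item Any $K$ sets with distinct indices have an intersection of measure
at most $r2^Ke^{-2\ell}$.
\item Any $2^{\ell/2}$ or more sets with distinct indices leave a set of
measure at most $e^{-2\ell}$ uncovered.
\end{enumerate}
\end{lemma}

\subsection{The construction and the upper bounds}

We may assume $\Lambda=p(X)$, so $|\Lambda|\le2^q$. Put $\ell=C_1q$ and
$H=2^\ell$, where $C_1\ge8$ is a sufficiently large absolute integer.
Then $2^q\le H^{1/8}$. Call a pair
$\kappa=(\lambda,h)\in\Lambda\times\{0,1\}^\ell$ a \emph{key} with label
$\lambda$. There are at most $4^\ell$ keys, so we may use them as
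distinct indices of sets $T_\kappa$ from Lemma~\ref{lem:tests}.

Choose words $\omega(\lambda)\in\{0,1\}^\ell$, $\lambda\in\Lambda$, at
pairwise Hamming distance at least $\ell/4$. The greedy choice succeeds
because each word excludes at most an $e^{-\ell/8}<2^{-q}$ fraction of
all words. A \emph{selector} is a triple $y=(y^1,y^2,y^3)$ of Boolean
arrays indexed by $[\ell]\times\{0,1\}$. As in a Nisan--Wigderson
design~\cite{NW}, each label reads its own positions:
\[
h_\lambda(y^a)=\bigl(y^a_{i,\omega(\lambda)_i}\bigr)_{i\in[\ell]},
\qquad
E_\lambda(y)=\{(\lambda,h_\lambda(y^a)):a\in[3]\}.
\]
The keys in $\bigcup_\lambda E_\lambda(y)$ are \emph{selected} by $y$.
Two different labels together read at least $5\ell/4$ positions of an
array. Thus, for uniform $y$ and keys $\kappa,\kappa'$ with different
labels,
\begin{equation}\label{eq:selected}
\Pr[\kappa\text{ selected}]\le\frac3H,
\qquad
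\Pr[\kappa,\kappa'\text{ both selected}]\le9H^{-5/4}.
\end{equation}
For $x\in\{0,1\}^q$, a selector $y$, and $v\in V$, define
\begin{equation}\label{eq:f}
f(x,y,v)=1\quad\Longleftrightarrow\quad
x\in X\ \text{ and }\ v\in\bigcup_{\kappa\in E_{p(x)}(y)}T_\kappa .
\end{equation}
This function has $O(q)$ variables, and its truth table is computable
in time $2^{O(q)}$.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:transfer}]
Let the integer $\Gamma_0=O(\ell)$ bound $|G|$ for all forms in
Lemma~\ref{lem:tests}(a). For a label $\lambda$, let
$\mathcal G_\lambda$ consist of the $3rH$ forms
\[
G(v)+2\Gamma_0\,d_H\bigl(h_\lambda(y^a),h\bigr),
\]
where $a\in[3]$, $h\in\{0,1\}^\ell$, and $G$ defines one of the
halfspaces of $T_{(\lambda,h)}$. Their values are odd and have magnitude
less than some integer $\Gamma=O(\ell^2)$. For $x\in X$, we have
$f(x,y,v)=1$ exactly when some form of $\mathcal G_{p(x)}$ is negative.

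Let $F_1,\ldots,F_m$ be an integer representation of $p$, with labels
$\lambda_i$. Use the forms $\Gamma F_i$ with label zero, and the forms
$\Gamma F_i+G'$, $G'\in\mathcal G_{\lambda_i}$, with label one.
Fix $x\in X$. If $F_i$ is not minimal at $x$, all forms derived from it
exceed $\Gamma\min_jF_j(x)$. Every minimal $F_i$ has label $p(x)$.
Hence the new forms represent $f$ whenever $x\in X$.

For each $x'\notin X$, add the form $\Gamma_1(2d_H(x,x')-1)$ with label
zero, where the integer $\Gamma_1=(W+1)\poly(q)$ exceeds the magnitude
of all previous forms on the cube. This is the vertex separator
of~\cite[Theorem~9]{Redina}, applied to the variables $x$. It is the
unique minimum when $x=x'$ and is never minimal otherwise. We have used
at most $m(3rH+1)+2^q\le(3r+2)Hm$ forms, of weight $(W+1)\poly(q)$.
This proves (a) and the upper bound on $\MP(f)$.

For (b), begin the list with a rule ``if $x=x'$, output zero'' for each
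$x'\notin X$. Then replace each rule of the list for $p$, with
conjunction $Q$ and label $\lambda$, by the rules ``if $Q$ and $G'<0$,
output one'' for $G'\in\mathcal G_\lambda$, followed by ``if $Q$, output
zero''. These tests are linear: add to $G'$ the number of violated
literals of $Q$ multiplied by $\Gamma$. The count is the same as before.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:transfer}]
Let $M=\MP(f)$. The forms $d_H(x,x')$, $x'\in X$, show that
$\MP_X(p)\le2^q\le H^{1/8}$. We may therefore assume $M<H^{9/8}$.

Write the forms of a smallest representation of $f$ as
$a_i(x,y)+b_i(v)$, and take $c_i$ and $V_i$ from
Lemma~\ref{lem:offsets}. Then $\nu(V_i)>H^{-9/8}$. For $x\in X$ and a
selector $y$, let $\iota(x,y)$ be the least index $i$ minimizing
$a_i(x,y)+c_i$. If $i=\iota(x,y)$ and $v\in V_i$, then $i$ minimizes
both $a_i+c_i$ and $b_i-c_i$, and hence their sum. Thus
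\begin{equation}\label{eq:rectangle}
f(x,y,v)\text{ is the label of form }i
\qquad\text{whenever }i=\iota(x,y)\text{ and }v\in V_i.
\end{equation}
We choose $y$ uniformly at random and bound three bad events.

\paragraph{Forms labeled zero.}
Let $I_i$ be the set of keys $\kappa$ with $T_\kappa\cap V_i=\varnothing$.
Since $\nu(V_i)>e^{-2\ell}$, Lemma~\ref{lem:tests}(c) gives
$|I_i|<H^{1/2}$. If $i=\iota(x,y)$ has label zero, then
\eqref{eq:f} and~\eqref{eq:rectangle} imply $E_{p(x)}(y)\subseteq I_i$.
The three strings $h_\lambda(y^a)$ are independent and uniform, so
$E_\lambda(y)\subseteq I_i$ has probability at most $H^{-3/2}$ for fixed
$i$ and $\lambda$. The first bad event is that $\iota(x,y)$ has label
zero for some $x\in X$. Its probability is at most
\[
M|\Lambda|H^{-3/2}\le H^{-1/4}.
\]

\paragraph{Forms labeled one.}
For such a form $i$, consider the family
\[
\mathcal E_i=\{E_{p(x)}(y'):x\in X,\ y'\text{ a selector},\
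\iota(x,y')=i\}.
\]
Each member $E$ has between one and three keys, and
$V_i\subseteq\bigcup_{\kappa\in E}T_\kappa$ by~\eqref{eq:rectangle}.
If $K$ members were pairwise disjoint, $V_i$ would be covered by at most
$3^K$ intersections of $K$ test sets with distinct indices.
Lemma~\ref{lem:tests}(b) would give $\nu(V_i)\le r6^Ke^{-2\ell}$, which
is less than $H^{-9/8}$ for large $C_1$. Therefore the union $Z_i$ of a
maximal disjoint subfamily has at most $3K$ keys. It meets every member
of $\mathcal E_i$ and does not depend on $y$.

The second bad event is that some $Z_i$ contains two selected keys with
different labels. By~\eqref{eq:selected}, its probability is at most
\[
M(3K)^2\cdot9H^{-5/4}\le81K^2H^{-1/8}.
\]
Let $J(y)$ be the set of forms $i$ labeled one for which $Z_i$ contains
a selected key. By~\eqref{eq:selected}, $\E|J(y)|\le9KM/H$. The third
bad event, $|J(y)|>18KM/H$, has probability at most $1/2$.

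\paragraph{A representation of $p$.}
For large $C_1$ the three probabilities sum to less than one. Fix $y$
avoiding all three events. Give each $i\in J(y)$ the common label of the
selected keys in $Z_i$. For $x\in X$, the form $i=\iota(x,y)$ had label
one, so $Z_i$ meets $E_{p(x)}(y)$. Hence $i\in J(y)$ and its new label
is $p(x)$. For small $\varepsilon>0$, this index is the unique minimizer
at $x$ among the affine forms
\[
a_i(\,\cdot\,,y)+c_i+\varepsilon i,\qquad i\in J(y).
\]
These forms represent $p$, and so $\MP_X(p)\le18KM/H$.
\end{proof}

\section{A gap on subsets of the cube}\label{sec:partial}

A \emph{game} consists of a bipartite multigraph with a nonempty edge
set $E$ and no isolated vertices, an alphabet $\Sigma$, and a relation
$R_e\subseteq\Sigma\times\Sigma$ for each edge. An assignment of symbols
to the vertices satisfies $e$ if the symbols at its left and right ends
form a pair in $R_e$. The value $\val$ is the largest fraction of edges
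that one assignment satisfies.

\begin{theorem}[From games to representations]\label{thm:partial}
Given a game and an integer $g\ge\log|\Sigma|+3$, one can compute a
nonempty set $X\subseteq\{0,1\}^q$, a function $p$ on $X$, and an
integer $m$, where $q=O(g^{40}+\log|E|)$, in deterministic time
$2^{O(q)}$, such that the following hold.
\begin{enumerate}[(a)]
\item If $\val=1$, then $p$ has a decision list with at most $3gm$
conjunctions, and an integer min-plus representation with at most $3gm$
forms and weight $O(q)$.
\item If $\val<g^{-40}/20000$, then $\MP_X(p)>g^2m/8$.
\end{enumerate}
\end{theorem}

\subsection{Short encodings and parallelograms}

The alphabet may be much larger than the number of variables. We
therefore encode a symbol by a small set of positions, as in a Bloom
filter~\cite{Bloom}.

\begin{lemma}[Encoding the symbols]\label{lem:encoding}
Let $t\ge1$ and $g\ge\log|\Sigma|+3$ be integers. In deterministic time
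$2^{O(t)}\poly(|\Sigma|,g)$ one can find nonempty sets
$S_\alpha\subseteq[2t]$, $\alpha\in\Sigma$, of size at most $g$, such
that every set of at most $t$ positions contains $S_\alpha$ for fewer
than $t$ symbols $\alpha$.
\end{lemma}

\begin{proof}
Form each $S_\alpha$ from $g$ independent uniform positions. For
$B\subseteq[2t]$ of size $t$, let $Y_B$ count the symbols with
$S_\alpha\subseteq B$. Then
\[
\E\sum_B\binom{Y_B}{t}\le4^t\bigl(|\Sigma|2^{-g}\bigr)^t\le2^{-t}<1.
\]
Fix the positions one at a time without increasing the conditional
expectation. For each $B$, the conditional expectation of
$\binom{Y_B}{t}$ is the $t$th elementary symmetric polynomial in the
conditional probabilities of the events $S_\alpha\subseteq B$, so it is
computable in polynomial time. At the end the sum is zero.
\end{proof}

An affine form cannot be negative at two opposite vertices of a
parallelogram and positive at the other two. The next lemma finds a
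parallelogram that a given small family of forms fails to cut. Its
rounding step is the standard argument of~\cite{BF}. We also use the
Littlewood--Offord inequality of Erd\H{o}s~\cite{Erdos}: an affine form
in independent uniform bits with at least $L$ coefficients of magnitude
at least one lies in any half-open interval of length one with
probability at most $2^{-L}\binom{L}{\lfloor L/2\rfloor}\le L^{-1/2}$.

\begin{lemma}[An uncut parallelogram]\label{lem:parallelogram}
Let Boolean variables be grouped into ordered pairs, some of which are
called active. Consider at most $h$ affine forms, $h\ge1$. Suppose each
form has $100h^4$ variables in inactive pairs whose coefficients are at
least as large in magnitude as all its coefficients in active pairs.
Then there is an assignment $x$, with equal bits in each active pair,
such that every form has the same sign, possibly zero, at
$x,x^{1},x^{2},x^{12}$. Here $x^{1}$, $x^{2}$, and $x^{12}$ result from
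flipping the first, the second, or both bits of every active pair.
\end{lemma}

\begin{proof}
Discard the forms that do not depend on active pairs. Scale each other
form so that its largest active coefficient has magnitude one. For an
active pair $P$, let $z_P\in[-1,1]^{2h}$ list the coefficients of its
two variables in all forms, padded with zeros. The polytope
\[
\Bigl\{(\varepsilon_P)_P:\ -1\le\varepsilon_P\le1,\
\sum_P\varepsilon_Pz_P=0\Bigr\}
\]
is nonempty, and a vertex has at most $2h$ coordinates outside
$\{-1,1\}$. Rounding them to a nearest sign gives signs with
$\lVert\sum_P\varepsilon_Pz_P\rVert_\infty\le2h$. Set both bits of $P$
to $(1-\varepsilon_P)/2$, so that a flip changes a bit by
$\varepsilon_P$. The value of each form at $x^1$, $x^2$, or $x^{12}$ is
then within $4h$ of its value at $x$.

Choose the inactive bits uniformly. By Erd\H{o}s's inequality, the
probability that some form has a value in $[-4h,4h]$ at $x$ is at most
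$h(8h+1)/(10h^2)<1$. Any other outcome has the required property.
\end{proof}

\subsection{The reduction}

The covering condition below is modeled on the reduction from label
cover to set cover~\cite{LY}. Decoding answers from large coefficients
is familiar from hardness proofs for halfspaces, such as~\cite{FGRW}.

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
Put $h=g^4$, $L=100h^4$, and $t=hL=100g^{20}$. Take the sets $S_\alpha$
from Lemma~\ref{lem:encoding}.

\paragraph{Labels and domain.}
Use $8t$ left colors and $8t$ different right colors. For each vertex
$u$ and each color of its side, create $\deg(u)$ \emph{copies} of $u$
with that color. The copies are the labels of $p$. There are
$m=16t|E|$ of them, half on each side. A \emph{site} is a triple
$(e,j,k)$, where $j$ and $k$ are copies of the left and right ends of
the edge $e$. To draw a random site, choose $e$ uniformly and then
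choose $j$ and $k$ uniformly and independently. Each of $j,k$ is then
uniform on its side. The color of either one is uniform and independent
of the other copy.

An input contains three binary address fields, for $e$, $j$, and $k$.
It also contains a \emph{block} for every pair consisting of a color and
a position in $[2t]$. A block has a flag and two data bits, and is
\emph{active} if its flag is one. There are $32t^2$ blocks, so
$q=O(g^{40}+\log|E|)$. For a copy $j$, let $S_j(\alpha)$ be the set of
blocks that have the color of $j$ and a position in $S_\alpha$.

An input belongs to $X$ if its address is a site $(e,j,k)$ and
\begin{enumerate}[(1)]
\item some block is active, and the sum of the two data bits has the
same parity in all active blocks;
\item for each $(\alpha,\beta)\in R_e$, the set
$S_j(\alpha)\cup S_k(\beta)$ contains an active block.
\end{enumerate}
Its label is $j$ if the parity is even and $k$ if it is odd. Setting all
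flags to one and all data bits to zero shows that $X$ is nonempty.
The table of $p$ is computable in time $2^{O(q)}$.

\paragraph{Games of value one.}
Take an assignment satisfying every edge, and let $\alpha_j$ be the
symbol of the vertex underlying the copy $j$. The list has two groups
of rules. In the first group, a left copy $j$ claims an input if its
address names $j$ and some block of $S_j(\alpha_j)$ is active and even.
This takes two conjunctions per block. Right copies do the same with
odd blocks. In the second group, a copy $j$ on either side claims an
input if its address names $j$ and all blocks of $S_j(\alpha_j)$ are
inactive. There are at most $(2g+1)m\le3gm$ rules.

Fix $x\in X$. By (1), every satisfied rule of the first group has label
$p(x)$. If there is none, all blocks inspected by the copy $p(x)$ are
inactive. By (2), the other copy in the address then inspects an active
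block. Hence the only satisfied rule of the second group is that of
$p(x)$, and the list is correct.

If $\delta(x)$ counts the violated literals of a rule, use the form
$3\delta-2$ in the first group and $2\delta-1$ in the second. Satisfied
rules have values $-2$ and $-1$, respectively, and the others are
positive. The same argument shows that these forms represent $p$.
This proves (a).

\paragraph{Marked blocks.}
Now suppose $p$ has a representation with at most $g^2m/8$ forms. Call a
copy \emph{light} if it labels at most $g^2$ forms. At most $m/8$ copies
are not light, so both copies of a random site are light with
probability at least $3/4$.

For each pair of forms labeled by the same light copy $j$, mark $L$ data
bits whose coefficients in the difference of the two forms have the
largest magnitudes. Let $B_j$ be the set of blocks containing a bit
marked for $j$. There are at most $h/2$ such pairs, so $|B_j|\le t$.
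For other copies put $B_j=\varnothing$. We claim that every site
$(e,j,k)$ with both copies light has a pair $(\alpha,\beta)\in R_e$ with
\begin{equation}\label{eq:covered}
S_j(\alpha)\cup S_k(\beta)\subseteq B_j\cup B_k.
\end{equation}

Suppose not. Fix this address and activate exactly the blocks outside
$B_j\cup B_k$. Then (2) holds, and some block is active because
$32t^2>2t$. Apply Lemma~\ref{lem:parallelogram} to the at most $h$
differences used in defining $B_j$ and $B_k$, viewed as forms in the
data bits. We obtain four inputs in $X$ with
\[
p(x)=p(x^{12})=j,\qquad p(x^1)=p(x^2)=k,\qquad x+x^{12}=x^1+x^2.
\]
The forms labeled $j$ are ordered in the same way at all four inputs,
so one of them, $F$, is smallest among them at all four. Let $F'$ be
the corresponding form labeled $k$. Correctness makes $F-F'$ negative at
$x$ and $x^{12}$ and positive at $x^1$ and $x^2$. This contradiction
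proves the claim.

\paragraph{Decoding an assignment.}
For a random site, $B_j$ contains a block with the color of $k$ with
probability at most $t/(8t)=1/8$. The same holds with $j$ and $k$
exchanged. With probability at least $1/2$, both copies are light and
neither of these events occurs. In that case~\eqref{eq:covered} gives
$\alpha\in A_j$ and $\beta\in A_k$, where
\[
A_j=\{\alpha\in\Sigma:S_j(\alpha)\subseteq B_j\}.
\]
Lemma~\ref{lem:encoding} gives $|A_j|<t$ for every copy. Independently
for each vertex, choose a uniform copy $j$ and then a uniform symbol of
$A_j$, or any symbol if $A_j$ is empty. The expected fraction of
satisfied edges is at least $1/(2t^2)=g^{-40}/20000$. This proves (b).
\end{proof}

\section{Hardness of minimization}\label{sec:main}

We use two results on projection games, that is, games in which the
symbol at one designated end of an edge admits at most one partner at
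the other end.

Moshkovitz and Raz~\cite{MR} give a constant $c_0\ge1$ with the following
property. For sufficiently small $\varepsilon=\varepsilon(N)$ with
$\varepsilon^{-c_0}\le\log N$, a deterministic polynomial-time reduction
maps 3-CNF formulas of size $N$ to projection games with
$\log|\Sigma|\le\varepsilon^{-c_0}$. Satisfiable formulas give value one,
and unsatisfiable formulas give value at most $\varepsilon$.

Dinur and Steurer~\cite[Corollary~1.3]{DS} prove that the $a$-fold
parallel repetition of a projection game of value at most $\varepsilon$
has value at most $(4\varepsilon)^{a/4}$. The repeated game has $|E|^a$
edges and alphabet $\Sigma^a$, and value one is preserved.

\begin{theorem}[Hardness from truth tables]\label{thm:main}
A deterministic polynomial-time algorithm maps each 3-CNF formula
$\varphi$ to a positive integer $s$ and the truth table of a function
$f:\cube\to\{0,1\}$ such that the following hold.
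\begin{enumerate}[(a)]
\item If $\varphi$ is satisfiable, then $\NN(f)$, $\MP(f)$, $\LDT(f)$,
and $\LDL(f)$ are at most $s$. The NN bound is attained with resolution
$O(\log n)$, and the min-plus bound with weight $\poly(n)$.
\item If $\varphi$ is unsatisfiable, all four quantities exceed
$n^{1/41}s$.
\end{enumerate}
\end{theorem}

\begin{proof}
By padding, assume that the size $N$ of $\varphi$ exceeds a sufficiently
large constant. Put $g=\lfloor(\log N)^{1/40}\rfloor$. Apply the
Moshkovitz--Raz reduction with $\varepsilon=g^{-1/(2c_0)}$, and repeat
the game $a=\lceil328c_0\rceil$ times. The result has polynomial size
and satisfies $\log|\Sigma|\le a\sqrt g\le g-3$. If $\varphi$ is
unsatisfiable, its value is at most
\[
(4\varepsilon)^{a/4}\le4^{a/4}g^{-41}<g^{-40}/20000.
\]

Apply Theorem~\ref{thm:partial} and then Theorem~\ref{thm:transfer}.
Both $q$ and $n$ are $O(\log N)$, so this takes polynomial time.
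Take $C$ to be an integer and put $s=6CHgm$. If $\varphi$ is satisfiable,
$f$ has a linear decision list with at most $s/2$ rules and a min-plus
representation with at most $s/2$ forms of weight $\poly(n)$.
Lemma~\ref{lem:compare} gives (a). Otherwise
\[
\MP(f)>\frac{cHg^2m}{8}=\frac{cg}{48C}\,s.
\]
Since $g=\Omega(n^{1/40})$ and $g$ is large, this exceeds $n^{1/41}s$.
Lemma~\ref{lem:compare} gives (b).
\end{proof}

\begin{corollary}\label{cor:complete}
Given a truth table $f$ and an integer $s$, deciding whether
$\NN(f)\le s$ is NP-hard. The corresponding problems for $\MP$, $\LDT$,
and $\LDL$ are NP-complete.
\end{corollary}

\begin{proof}
Hardness follows from Theorem~\ref{thm:main}. For membership in NP we
may assume $s\le2^n$. Guess the labels, the shape of the tree if there
is one, and the form, leaf, or rule that decides each input. What
remains is a system of linear inequalities of polynomial size in the
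coefficients.
\end{proof}

\section{Consequences and further questions}\label{sec:consequences}

By~\cite[Theorems~5 and~9]{Redina}, any two functions on the cube satisfy
\begin{equation}\label{eq:stability}
|\NN(f)-\NN(f')|\le2\dist(f,f'),\qquad
|\MP(f)-\MP(f')|\le\dist(f,f').
\end{equation}
Thus a single modification has at most five possible effects on NN
complexity and at most three on min-plus complexity.

\begin{corollary}[The cost of a modification]\label{cor:local}
Unless $\mathrm P=\mathrm{NP}$, none of the following can be done in
time polynomial in the length of the truth tables.
\begin{enumerate}[(a)]
\item Given $f,f'$ with $\dist(f,f')=1$, compute $\NN(f')-\NN(f)$.
\item Given $f,f'$ with $\dist(f,f')=1$, decide whether
$\MP(f')>\MP(f)$.
\item Given $f$, approximate $\min_{f'}\bigl(\NN(f')+\dist(f,f')\bigr)$
within a factor $n^{1/41}$.
\end{enumerate}
\end{corollary}

\begin{proof}
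Join the zero function to $f$ by at most $2^n$ single changes. Summing
the answers to (a) gives $\NN(f)-1$. By~\eqref{eq:stability}, asking (b)
in both directions determines each change of $\MP$, and so determines
$\MP(f)$. The minimum in (c) lies between $\MP(f)$ and $\NN(f)$,
by~\eqref{eq:stability} and Lemma~\ref{lem:compare}. In each case
Theorem~\ref{thm:main} applies.
\end{proof}

DiCicco, Podolskii, and Reichman~\cite{DPR} ask when small NN complexity
leads to efficient learning. We obtain a limitation on learners whose
output must be nearly as small as the target.

\begin{corollary}[Learning with few anchors]\label{cor:learning}
Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm does the
following. Given $n$, $s$, $\varepsilon$, and membership queries to a
function $f$ with $\NN(f)\le s$, it runs in time
$\poly(n,s,1/\varepsilon)$ and, with probability at least $2/3$, outputs
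an NN representation with at most $n^{1/41}s$ rational anchors that
disagrees with $f$ on at most an $\varepsilon$ fraction of the cube.
\end{corollary}

\begin{proof}
Run the learner, within its time bound, on the output of
Theorem~\ref{thm:main} with $\varepsilon=2^{-n-1}$. Accept if it returns
an exact representation with at most $n^{1/41}s$ anchors. This is an RP
algorithm for 3-SAT.
\end{proof}

Three questions remain open here. The first is the true approximation
threshold. The greedy algorithm approximates minimum DNF size within
$O(n)$, and we do not know whether NN complexity can be approximated in
polynomial time within any polynomial in $n$. The second is whether
deciding $\NN(f)\le s$ belongs to NP. The argument of
Corollary~\ref{cor:complete} fails because the constraints on the
anchors are quadratic. The third is whether the hardness extends to
voting among several nearest neighbors. Our proof
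of~\eqref{eq:rectangle} uses the fact that a single form decides each
input.

\appendix
\section{Construction of the test sets}\label{app:tests}

We prove Lemma~\ref{lem:tests}. Let $z$ be uniform on $\{-1,1\}^d$.
Hoeffding's inequality gives
$\Pr[\ip wz>\theta]\le\exp(-\theta^2/(2\norm w^2))$ for $\theta>0$.
If a function $\Phi$ changes by at most two when one coordinate is
flipped, the bounded differences inequality gives
$\Pr[\Phi(z)\le\E\Phi-\theta]\le\exp(-\theta^2/(2d))$.

We also use Talagrand's minoration for Bernoulli processes, as stated
in~\cite[Theorem~2.7]{BL}. There is an absolute constant $L_0\ge1$ such
that any finite set $I\subseteq[-1,1]^d$ whose points are at pairwise
Euclidean distance at least $a$, with $|I|\ge2$, satisfies
\begin{equation}\label{eq:sudakov}
\E\max_{w\in I}\ip wz\ge\frac1{L_0}\min\bigl\{a\sqrt{\ln|I|},\ a^2\bigr\}.
\end{equation}

\paragraph{The sets.}
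Fix an integer $\rho\ge8L_0$ and put
\[
r=\rho^2,\qquad K=2r^2,\qquad d=16r^2\ell,\qquad \tau=8\rho\ell,
\qquad\text{so that}\qquad \frac{\tau^2}{2d}=\frac{2\ell}{r}.
\]
Greedily choose $4^\ell$ words $w_\kappa\in\{-1,1\}^d$ with pairwise
inner products at most $d/(2r)$. Each chosen word excludes a fraction at
most $\exp(-d/(8r^2))=e^{-2\ell}<4^{-\ell}$ of all words. The choice
therefore succeeds, in time $2^{O(\ell)}$.

Let $V=(\{-1,1\}^d)^r$, identified affinely with $\{0,1\}^{dr}$, and set
\[
T_\kappa=\{(z^1,\ldots,z^r)\in V:\ip{w_\kappa}{z^j}>\tau
\text{ for some }j\in[r]\}.
\]
The forms $2\tau+1-2\ip{w_\kappa}{z^j}$ establish (a).

\paragraph{Intersections.}
Fix $K=2r^2$ indices. If a point belongs to all the corresponding sets,
then for some $j$ the inequality $\ip{w_\kappa}{z^j}>\tau$ holds for
$2r$ of these indices. The sum $w$ of any $2r$ distinct words satisfies
\[
\norm w^2\le2rd+(2r)^2\frac{d}{2r}=4rd,
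\]
and hence
\[
\Pr[\ip w{z^j}>2r\tau]\le\exp\Bigl(-\frac{r\tau^2}{2d}\Bigr)=e^{-2\ell}.
\]
There are at most $r2^K$ choices of $j$ and of the $2r$ indices. This
proves (b).

\paragraph{Covering.}
Let $I$ consist of at least $2^{\ell/2}$ of the words, and put
$\Phi(z)=\max_{w\in I}\ip wz$. Distinct words are at distance at least
$\sqrt d$, and $\ln|I|\ge\ell/4$. By~\eqref{eq:sudakov},
\[
\E\Phi\ge\frac{2r\ell}{L_0}\ge16\rho\ell=2\tau.
\]
Consequently $\Pr[\Phi(z)\le\tau]\le e^{-2\ell/r}$. A point of $V$ is
uncovered exactly when $\Phi(z^j)\le\tau$ for all $r$ independent
components. This has probability at most $e^{-2\ell}$, which proves (c).
\qed

\end{document}
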